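# A Short Correctness Proof for Learning Positive and Negative Grammars with Unconventional String Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Payne (2024): a single bottom-up algorithm learns the most general positive or negative grammar for a sample over unconventional string models. The proof rests on one identity, which says that the maxfactors the learned grammar allows are exactly the attested ones. It treats both polarities at once and does not use the order of the search. We also make explicit two properties of the string model that the original statement leaves unstated. The theorem itself implies both, so our proof covers every model for which the theorem is true.

## 1 Introduction

In **unconventional string models**, a position may carry several properties, such as phonological features (Strother-Garcia et al., 2016). The substructures of strings are then ordered by generality, and a learner can search this order from the bottom up. Chandlee et al. (2019) use such a search to learn **negative** grammars, which list what is banned. Payne (2024) extends it to **positive** grammars, which list what is allowed. Payne's Theorem 2 states that the output covers the data, generates the smallest possible language, and is most general.

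The only proof of this theorem known to us is the original, which follows that of Chandlee et al.'s Theorem 1. It argues separately for each of the three properties. The first is shown by contradiction, once per polarity. The second starts from the assertion that accepted words contain only attested subfactors, which presupposes that the search misses nothing. The third tracks the order in which structures leave a queue, and that argument has a gap (§8).

In this paper, we derive all three properties from one description of the output, obtained by following a single chain in the partial order. The ingredients are familiar. Describing an upward-closed set of hypotheses by its most general members goes back to version spaces (Mitchell, 1982) and to borders in levelwise search (Mannila and Toivonen, 1997). That the attested factors determine the smallest covering language is the basis of string extension learning (Heinz, 2010). Our contribution is to reduce Payne's theorem to these two ideas and to determine its exact scope. No earlier result is assumed.

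Definitions are collected in §2–5, and §6 contains the proof. §7 gives an example, and §8 shows that our hypotheses on the model cannot be weakened.

## 2 Preliminaries

Our definitions are those of Payne (2024), with lighter notation. Fix a finite alphabet $\Sigma$ and a finite relational signature. A **model** $M$ injectively assigns a finite structure $M(w)$ to each $w\in\Sigma^*$. The **size** of a structure is its number of elements. A **restriction** is an induced substructure. A structure is **connected** if the graph joining elements that share a tuple is connected; in particular, structures of size one are connected.

In the **successor** and **precedence** models, the elements of $M(w)$ are the positions of $w$, related by $i\lhd i+1$ or by $i<j$, respectively. A position holding the letter $\sigma$ belongs to a fixed set $\varphi(\sigma)$ of unary relations. Letters are **fully specified** if $\varphi(\sigma)\subseteq\varphi(\tau)$ implies $\sigma=\tau$. This holds for conventional models, and for feature models in which each letter has a value, $+$ or $-$, for each feature.

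## 3 Subfactors and Maxfactors

Fix a positive integer $k$ and identify isomorphic structures. Write $s\sqsubseteq t$, and say that $t$ lies **above** $s$, if some injection from $s$ to $t$ preserves all relations.

**Definition 1** (Subfactor, Maxfactor). A **subfactor** of $w$ is a connected structure $s\sqsubseteq M(w)$ of size $k$. A **maxfactor** of $w$ is a connected restriction of $M(w)$ of size $k$. We write $\mathrm{Mfac}(w)$ for the set of maxfactors of $w$.

Let $P$ and $X\subseteq P$ be the sets of subfactors and of maxfactors of all words, which we take to be nonempty. The set $P$ is finite and partially ordered by $\sqsubseteq$. Its least element is the empty structure $s_0$ of size $k$.[^1] Following Payne's Equation 18, let $\mathrm{Ext}(s)$ be the set of maximal elements of $P$ above $s$. For $H\subseteq P$, put

$$\mathrm{Ext}(H)=\bigcup_{h\in H}\mathrm{Ext}(h),\qquad {\uparrow}H=\{t\in P\mid h\sqsubseteq t\text{ for some }h\in H\}.$$

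[^1]: If there is no least connected structure, as for precedence with $k\ge3$, we take $s_0$ to have no tuples and adjoin it to $P$. This does not change the language classes. Alternatively, one may require subfactors to keep the ordering relation, as in the count in Payne's §4.3. Our proofs are the same under either convention.

**Definition 2** (Plain Model). $M$ is **plain** for $k$ if:

- **(M1)** the maxfactors are exactly the maximal elements of $P$;
- **(M2)** for each $x\in X$, some word $w_x$ has $\mathrm{Mfac}(w_x)=\{x\}$.

Payne uses (M1) in describing $\mathrm{Ext}(s)$ as the maxfactors above $s$. Both properties hold in the intended models.

**Lemma 1** (Standard Models Are Plain). *Successor and precedence models with fully specified letters are plain for every $k$.*

*Proof.* The maxfactors of $w$ are the models of its substrings (for successor) or subsequences (for precedence) of length $k$. So $X=\{M(u)\mid u\in\Sigma^k\}$, and $u$ witnesses (M2) for $M(u)$.

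If $M(u)\sqsubseteq M(v)$ with $u,v\in\Sigma^k$, the injection preserves the ordering relation and so is the identity. Full specification then gives $u=v$. Thus distinct maxfactors are incomparable. Every subfactor lies below a maxfactor, namely the restriction to its image, and (M1) follows. □

## 4 Grammars and Their Languages

**Definition 3** (Grammar). A **grammar** is a set $H\subseteq P$. Its positive and negative languages are

$$L^+(H)=\{w\mid \mathrm{Mfac}(w)\subseteq{\uparrow}H\},\qquad L^-(H)=\{w\mid \mathrm{Mfac}(w)\cap{\uparrow}H=\emptyset\}.$$

For a polarity $p\in\{+,-\}$, the class of all languages $L^p(H)$ is $\mathscr L^p(M,k)$.

For $Y\subseteq X$, write $Y^+=Y$ and $Y^-=X\setminus Y$, so that $(Y^p)^p=Y$. Under (M1) we have $\mathrm{Ext}(H)=X\cap{\uparrow}H$, and the two definitions become one:

$$w\in L^p(H)\iff \mathrm{Mfac}(w)\subseteq \mathrm{Ext}(H)^p.\tag{1}$$

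Thus $\mathrm{Ext}(H)^p$ is the set of maxfactors that $H$ **allows**.

## 5 The Learning Problem

The following is Payne's Definition 9, with its third condition in the quantified form given there.

**Definition 4** (The Learning Problem). Given $p$ and a finite sample $D\subseteq L$, where $L\in\mathscr L^p(M,k)$, find a grammar $G$ satisfying the following conditions.

1. $D\subseteq L^p(G)$.
2. $L^p(G)\subseteq L^p(H)$ for every grammar $H$ with $D\subseteq L^p(H)$.
3. $H\subseteq{\uparrow}G$ for every grammar $H$ satisfying Conditions 1 and 2.

## 6 The Learning Algorithm and Its Correctness

Let $A=\bigcup_{w\in D}\mathrm{Mfac}(w)$ be the set of **attested** maxfactors. Call $s\in P$ **safe** if

$$\mathrm{Ext}(s)\subseteq A^p.\tag{2}$$

Payne's algorithm expands $s$ when $p=-$ and some extension of $s$ is attested, or when $p=+$ and some extension is unattested. In both cases, this says that $s$ is not safe. The algorithm can therefore be written as follows, where $\mathtt{NextSupFact}(s)$ is the set of minimal elements strictly above $s$.

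**Algorithm 1** (Payne, 2024)

```
Q ← {s₀};  G ← ∅;  V ← ∅
while Q is nonempty:
    s ← Q.dequeue();  V ← V ∪ {s}
    if s is not safe:
        enqueue each t ∈ NextSupFact(s) with t ∉ ↑G and t ∉ V
    else:
        G ← G ∪ {s}
return G
```

**Lemma 2** (Output of the Search). *For any model, Algorithm 1 halts, and for its output $G$, the set ${\uparrow}G$ consists of exactly the safe subfactors.*

*Proof.* Each queue entry creates finitely many others, all strictly above it in the finite order $P$, so the algorithm halts. Elements of $G$ are safe, and $\mathrm{Ext}(s)$ shrinks as $s$ grows, so all of ${\uparrow}G$ is safe.

Now let $t\notin{\uparrow}G$, and take a chain $s_0,s_1,\dots,s_n=t$ of $\mathtt{NextSupFact}$ steps. No $s_i$ is in ${\uparrow}G$ at any time. Hence if $s_i$ is dequeued, it is not safe, and $s_{i+1}$ is enqueued unless it has already been dequeued. By induction, $t$ is dequeued and is not safe. □

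**Theorem 1** (Payne, 2024, Theorem 2). *Let $M$ be plain for $k$. For either polarity $p$, every $L\in\mathscr L^p(M,k)$ and every finite $D\subseteq L$, the output $G$ of Algorithm 1 satisfies Definition 4.*

*Proof.* By (M1), a maxfactor $x$ has $\mathrm{Ext}(x)=\{x\}$, so it is safe exactly when $x\in A^p$. Lemma 2 gives $\mathrm{Ext}(G)=X\cap{\uparrow}G=A^p$, that is,

$$\mathrm{Ext}(G)^p=A.\tag{3}$$

**(Condition 1)** By (1) and (3), $L^p(G)=\{w\mid\mathrm{Mfac}(w)\subseteq A\}\supseteq D$.

**(Condition 2)** If $D\subseteq L^p(H)$, then $A\subseteq\mathrm{Ext}(H)^p$ by (1). Hence $L^p(G)\subseteq L^p(H)$.

**(Condition 3)** If $H$ satisfies Conditions 1 and 2, then $L^p(H)=L^p(G)$. Applying (1) to the words $w_x$ of (M2) gives $\mathrm{Ext}(H)=\mathrm{Ext}(G)=A^p$. So every element of $H$ is safe, and $H\subseteq{\uparrow}G$ by Lemma 2. □

## 7 Example: Samala Sibilant Harmony

Consider Payne's toy example, with the letters s, z, ʃ, ʒ, the features ±ANT and ±VOI, the precedence model, and $k=2$. Let $A$ consist of the eight pairs that agree in ANT.

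For $p=+$, a subfactor is safe when all its extensions agree in ANT, that is, when it lies above [+ANT][+ANT] or [−ANT][−ANT]. For $p=-$, it is safe when all its extensions disagree, that is, when it lies above [+ANT][−ANT] or [−ANT][+ANT]. By Lemma 2, the output in each case contains the two listed subfactors, and anything else in it lies above one of them. There is no need to trace the queue.

## 8 Discussion

Payne states the theorem without a hypothesis on $M$, but some hypothesis is needed. Suppose that s and ʃ are distinguished by a single relation ANT, which holds of s only, so that (M1) fails. With $k=1$ and $D=\{\text{ʃ}\}$, the algorithm returns $\emptyset$ for $p=+$ and $\{[\ ]\}$ for $p=-$. Both grammars reject the sample.

Word boundaries violate (M2), and the positive learning problem may then have no solution. Represent $w\in\{a,b\}^*$ by the conventional successor model of ⋊$w$⋉, and take $k=2$ and $D=\{a\}$. The positive grammars {⋊a, a⋉, ⋊b} and {⋊a, a⋉, b⋉} both generate exactly $D$. A grammar satisfying Condition 3 must therefore allow both ⋊b and b⋉. It then accepts $b$, violating Condition 2.

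In fact, plainness is exactly what the theorem requires.

**Theorem 2.** *Fix any model $M$ and any $k$.*

*(a) If the output of Algorithm 1 satisfies Definition 4 for $p=+$ and every sample, then $M$ is plain for $k$.*

*(b) For $p=-$, the output always satisfies Conditions 2 and 3. It also satisfies Condition 1 if (M1) holds.*

The proof is in Appendix A. By (a), Theorem 1 covers every pair $(M,k)$ for which Payne's statement is true. By (b), the negative case alone holds in any model, provided the output covers the sample.

The original argument for Condition 3 aims at a different claim, that no element of $G$ lies strictly above a safe subfactor. Definition 4 does not require this, and it can fail for the algorithm as printed. Take the features of §7 with $k=1$, $p=-$ and $D=\{\text{s},\text{ʃ}\}$. If [+ANT] is dequeued directly after $s_0$, then [+ANT, +VOI] is enqueued before [+VOI] enters $G$, and both end up in $G$.

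Such redundancy is easily removed. By Lemma 2, the minimal elements of $G$ are exactly the minimal safe subfactors. Deleting the other elements leaves ${\uparrow}G$ unchanged, and so preserves all three conditions.

## 9 Conclusion

We have shown that the correctness of Payne's algorithm follows from one fact: its output generates the set of safe subfactors, and so allows exactly the attested maxfactors. Polarity enters only as a complement, and the queue may be processed in any order. The argument applies to precisely the models for which the theorem holds.

## A Proof of Theorem 2

*Proof.* **(a)** Every finite set of words is a permitted sample, since $L^+(\{s_0\})=\Sigma^*$. Let $Y$ be the set of maximal elements of $P$.

First take $D=\emptyset$. Nothing is safe, so $G=\emptyset$. Let $y\in Y$. If $L^+(\{y\})$ were equal to $L^+(\emptyset)$, then $\{y\}$ would satisfy Conditions 1 and 2, and $G$ would violate Condition 3. So there is a word $w_y\in L^+(\{y\})\setminus L^+(\emptyset)$. This word has at least one maxfactor, and all its maxfactors lie above $y$. Hence $\mathrm{Mfac}(w_y)=\{y\}$, and in particular $Y\subseteq X$.

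Next take $D=\{w_y\mid y\in Y\}$. Now $s_0$ is safe, so $L^+(G)=\Sigma^*$. Since $D\subseteq L^+(Y)$, Condition 2 gives $L^+(Y)=\Sigma^*$, so $X\subseteq{\uparrow}Y=Y$. Thus (M1) holds, and the words $w_y$ witness (M2).

**(b)** Suppose $D\subseteq L^-(H)$. No attested maxfactor lies above an element of $H$, so every element of $H$ is safe. Lemma 2 gives $H\subseteq{\uparrow}G$, and therefore $L^-(G)\subseteq L^-(H)$. This proves Conditions 3 and 2. The proof of Condition 1 in Theorem 1 uses only (M1). □
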